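\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\title{Three-Timescale Stochastic Approximation and Gradient TD with Momentum:
A Short Proof of Stability and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient temporal difference (Gradient TD) algorithms with heavy ball momentum can be written as stochastic approximation (SA) schemes on three timescales. Deb and Bhatnagar gave conditions under which a general three-timescale scheme is stable and converges almost surely. We give a short, self-contained proof of their theorem. The proof studies a single set of limit points of the rescaled iterates, and one lemma identifies this set a timescale at a time. On a bounded sample path the lemma gives convergence, and on an unbounded one it gives a contradiction. The only tools are the $L^2$ martingale convergence theorem and Gronwall's inequality. The argument allows a weaker condition on the perturbation terms and applies to any finite number of timescales. Finally, we deduce the convergence of GTD, GTD2 and TDC with momentum in one calculation.
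\end{abstract}

\section{Introduction}

A basic task in reinforcement learning is to estimate the value function of a policy from sampled transitions. The Gradient TD algorithms GTD \citep{gtd}, GTD2 and TDC \citep{fast} do this with two coupled stochastic approximation (SA) recursions. \citet{DB} added the heavy ball term of \citet{polyak} to these algorithms. Using a decomposition from \citet{web}, they obtained three recursions, each with its own step-size.

Such recursions are usually analyzed by the ODE method \citep{KY,borkarbook}. In the one-timescale case, the iterates
\[
x_{n+1}=x_n+a(n)\big(h(x_n)+M_{n+1}\big)
\]
are compared with solutions of $\dot x=h(x)$. The comparison requires \emph{stability}, that is, almost sure (a.s.) boundedness of the iterates. \citet{BM} derived stability from the behaviour of the ODE driven by $h_\infty(x)=\lim_{c\to\infty}h(cx)/c$. \citet{LB} extended this criterion to the two-timescale schemes of \citet{borkar97}.

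The main result of \citet[Theorem 3]{DB} is the corresponding theorem for three timescales. Its proof passes through sixteen lemmas and five intermediate theorems, many of them justified by reference to \citet{LB}. Each timescale has its own partition of time, rescaled trajectory and contraction estimate, and convergence is proved separately from stability. The recent two-timescale analysis of \citet{MCLZ}, which allows Markov noise, also treats each timescale and each of the two conclusions separately.

We replace these stages by one argument. Take a limit point of the iterates, after dividing them by their running maximum if they are unbounded. Then look \emph{back} from this point over a long interval on a given timescale. The rescaled past is bounded by construction. The slower variables hardly move during the interval, and the faster ones have already been shown to be at equilibrium. So the variable under study has followed one fixed, stable ODE for a long time from a bounded initial point, and it must be at equilibrium too.

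\subsection{Our Contribution}
\begin{itemize}
\item We prove the three-timescale theorem in full (Theorem~\ref{thm:main}). After a compactness fact and a noise estimate, a single lemma gives both stability and convergence on every timescale. We need no comparison between the norms of different iterates, no theory of ODEs with external inputs, no chain transitivity, and no earlier SA theorem. The complete proof is in Appendix A1.
\item The perturbation terms need only be small relative to the running maximum of the iterates. For the momentum algorithms, this can be checked before stability is known.
\item We deduce the three-timescale convergence of all three momentum algorithms together (Theorem~\ref{thm:gtd}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

Consider a finite Markov decision process with a fixed policy and discount factor $\gamma\in[0,1)$. The value of a state $s$ is approximated by $\theta^T\phi(s)$, where $\phi(s)\in\R^d$ is its feature vector. The $t$-th sampled transition has features $\phi_t$ and $\phi_t'$ before and after the move, and reward $r_{t+1}$. Its TD error is $\delta_t=r_{t+1}+\gamma\theta_t^T\phi_t'-\theta_t^T\phi_t$. Put
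\[
A_t=\phi_t(\gamma\phi_t'-\phi_t)^T,\qquad b_t=r_{t+1}\phi_t,\qquad
\bar A=\E[A_t],\qquad \bar b=\E[b_t],
\]
so that $\delta_t\phi_t=A_t\theta_t+b_t$. Under stationary sampling, the Cauchy--Schwarz inequality gives $x^T\bar Ax\le-(1-\gamma)\E[(x^T\phi_t)^2]$. Thus $\bar A$ is negative definite in the usual setting of a positive stationary distribution and a feature matrix of full column rank. The TD solution is $\theta^*=-\bar A^{-1}\bar b$.

The Gradient TD algorithms have the common form $\theta_{t+1}=\theta_t+\alpha_tP_t$, $u_{t+1}=u_t+\beta_tQ_t$, where
\begin{equation}
\label{eq:PQ}
Q_t=A_t\theta_t+b_t-C_tu_t,\qquad P_t=\kappa Q_t-A_t^Tu_t,
\end{equation}
with the following choices:
\begin{itemize}
\item \textbf{GTD}: $C_t=I$ and $\kappa=0$.
\item \textbf{GTD2}: $C_t=\phi_t\phi_t^T$ and $\kappa=0$.
\item \textbf{TDC}: $C_t=\phi_t\phi_t^T$ and $\kappa=1$, so that $P_t=\delta_t\phi_t-\gamma\phi_t'\phi_t^Tu_t$.
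\end{itemize}

All norms are Euclidean. A \emph{globally asymptotically stable equilibrium} (g.a.s.e.) of an ODE is a Lyapunov stable equilibrium to which every solution converges.

\section{Gradient TD with Momentum}

The algorithms \textbf{GTD-M}, \textbf{GTD2-M} and \textbf{TDC-M} of \citet{DB} are
\begin{equation}
\label{eq:mom}
\theta_{t+1}=\theta_t+\alpha_tP_t+\eta_t(\theta_t-\theta_{t-1}),\qquad
u_{t+1}=u_t+\beta_tQ_t,\qquad
\eta_t=\frac{\varrho_t-w\alpha_t}{\varrho_{t-1}}.
\end{equation}
Here $w$ is a constant, $\{\varrho_t\}_{t\ge-1}$ is a positive sequence, and $\theta_{-1},\theta_0,u_0$ are arbitrary. We recall their decomposition. Let $v_t=(\theta_t-\theta_{t-1})/\varrho_{t-1}$ and $\xi_t=\alpha_t/\varrho_t$. The first update in \eqref{eq:mom} reads $\varrho_tv_{t+1}=\alpha_tP_t+(\varrho_t-w\alpha_t)v_t$. Hence
\begin{align}
v_{t+1}&=v_t+\xi_t(P_t-wv_t),\label{eq:v}\\
u_{t+1}&=u_t+\beta_tQ_t,\label{eq:u}\\
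\theta_{t+1}&=\theta_t+\varrho_t(v_t+\varepsilon_t),\qquad
\varepsilon_t=\xi_t(P_t-wv_t).\label{eq:theta}
\end{align}

\section{Convergence Analysis}

We first state the general theorem and then apply it to \eqref{eq:v}--\eqref{eq:theta}.

\subsection{Three Timescale Setting}

Let $x_n\in\R^{d_1}$, $y_n\in\R^{d_2}$ and $z_n\in\R^{d_3}$ satisfy
\begin{align}
x_{n+1}&=x_n+a(n)\big(h(x_n,y_n,z_n)+M^{(1)}_{n+1}+\varepsilon^{(1)}_n\big),\label{eq:x}\\
y_{n+1}&=y_n+b(n)\big(g(x_n,y_n,z_n)+M^{(2)}_{n+1}+\varepsilon^{(2)}_n\big),\label{eq:y}\\
z_{n+1}&=z_n+c(n)\big(f(x_n,y_n,z_n)+M^{(3)}_{n+1}+\varepsilon^{(3)}_n\big).\label{eq:z}
\end{align}
Write
\[
\psi_n=(x_n,y_n,z_n),\qquad R_n=\max\{1,\|\psi_0\|,\dots,\|\psi_n\|\}.
\]
The assumptions are numbered as in the main text of \citet{DB}.
\begin{itemize}
\item[\textbf{(B1)}] The maps $h$, $g$ and $f$ are Lipschitz.

\item[\textbf{(B2)}] Each of the step-size sequences $a(n)$, $b(n)$, $c(n)$ is positive and square summable, and has infinite sum. Also, $b(n)/a(n)\to0$ and $c(n)/b(n)\to0$.

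\item[\textbf{(B3)}] The sequences $\psi_n$ and $M_n^{(i)}$ are adapted to a filtration $\{\cF_n\}$. For some constant $K$ and $i=1,2,3$, almost surely,
\[
\E[M^{(i)}_{n+1}\mid\cF_n]=0,\qquad
\E[\|M^{(i)}_{n+1}\|^2\mid\cF_n]\le K(1+\|\psi_n\|^2),\qquad
\|\varepsilon^{(i)}_n\|/R_n\to0.
\]

\item[\textbf{(B4)}]
\begin{enumerate}
\item[(i)] For each $(y,z)$, the ODE $\dot x=h(x,y,z)$ has a g.a.s.e.\ $\lambda(y,z)$, and $\lambda$ is Lipschitz.
\item[(ii)] For each $z$, the ODE $\dot y=g(\lambda(y,z),y,z)$ has a g.a.s.e.\ $\Gamma(z)$, and $\Gamma$ is Lipschitz.
\item[(iii)] The ODE $\dot z=f(\lambda(\Gamma(z),z),\Gamma(z),z)$ has a g.a.s.e.\ $z^*$.
\end{enumerate}

\item[\textbf{(B5)}] As $c\to\infty$, $h_c(x,y,z):=h(cx,cy,cz)/c$ tends to $h_\infty(x,y,z)$ uniformly on compacts. For each $(y,z)$, the ODE $\dot x=h_\infty(x,y,z)$ has a g.a.s.e.\ $\lambda_\infty(y,z)$. The map $\lambda_\infty$ is Lipschitz and $\lambda_\infty(0,0)=0$.

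\item[\textbf{(B6)}] As $c\to\infty$, $g_c(y,z):=g(c\lambda_\infty(y,z),cy,cz)/c$ tends to $g_\infty(y,z)$ uniformly on compacts. For each $z$, the ODE $\dot y=g_\infty(y,z)$ has a g.a.s.e.\ $\Gamma_\infty(z)$. The map $\Gamma_\infty$ is Lipschitz and $\Gamma_\infty(0)=0$.

\item[\textbf{(B7)}] As $c\to\infty$, $f_c(z):=f(c\lambda_\infty(\Gamma_\infty(z),z),c\Gamma_\infty(z),cz)/c$ tends to $f_\infty(z)$ uniformly on compacts. The origin is a g.a.s.e.\ of $\dot z=f_\infty(z)$.
\end{itemize}

\begin{remark}
\citet{DB} assume $\varepsilon_n^{(i)}\to0$. This implies the last condition in \textbf{(B3)}, since $R_n\ge1$. Their main text has the misprint $g$ for $f$ in the definition of $f_c$, and \textbf{(B7)} is the version in their appendix.
\end{remark}

\begin{theorem}
\label{thm:main}
Under \textbf{(B1)}--\textbf{(B7)}, the iterates \eqref{eq:x}--\eqref{eq:z} almost surely satisfy $\sup_n\|\psi_n\|<\infty$ and
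\[
(x_n,y_n,z_n)\to\big(\lambda(\Gamma(z^*),z^*),\,\Gamma(z^*),\,z^*\big).
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix A1.
\end{proof}

\subsection{Convergence of GTD-M, GTD2-M and TDC-M}

\begin{assumption}
\label{as:1}
The features and rewards are bounded, and $\bar A$ is nonsingular.
\end{assumption}
\begin{assumption}
\label{as:2}
The samples $(\phi_t,\phi_t',r_{t+1})$ are i.i.d.
\end{assumption}
\begin{assumption}
\label{as:3}
The step-sizes $(a(t),b(t),c(t))=(\xi_t,\beta_t,\varrho_t)$ satisfy \textbf{(B2)}.
\end{assumption}

These hold in the setting of \citet[Theorem 4 and Appendix A3]{DB}, where $\bar A$ is negative definite (see Section~\ref{sec:prelim}).

\begin{theorem}
\label{thm:gtd}
Let Assumptions \ref{as:1}--\ref{as:3} hold and let $w>0$. For each of GTD-M, GTD2-M and TDC-M, $\theta_t\to-\bar A^{-1}\bar b$ a.s.
\end{theorem}
\begin{proof}
The matrix $\bar C=\E[C_t]$ is symmetric positive definite. This is clear for GTD. In the other two cases, $x^T\bar Cx=0$ forces $x^T\phi_t=0$ a.s., so $x^T\bar A=0$ and $x=0$.

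Take $\psi_t=(v_t,u_t,\theta_t)$, and let $\cF_t$ be generated by the samples with index less than $t$. Then \eqref{eq:v}--\eqref{eq:theta} have the form \eqref{eq:x}--\eqref{eq:z} with
\[
g(\psi)=\bar A\theta+\bar b-\bar Cu,\qquad
h(\psi)=\kappa g(\psi)-\bar A^Tu-wv,\qquad f(\psi)=v.
\]
The only nonzero noise and perturbation terms are
\[
M^{(1)}_{t+1}=P_t-\E[P_t\mid\cF_t],\qquad
M^{(2)}_{t+1}=Q_t-\E[Q_t\mid\cF_t],\qquad
\varepsilon_t^{(3)}=\varepsilon_t.
\]
The drifts are affine, so \textbf{(B1)} holds, and \textbf{(B2)} is assumed. By \eqref{eq:PQ}, $P_t$ and $Q_t$ are affine in $\psi_t$ with bounded coefficients. Thus, for a constant $K'$,
\[
\|M^{(i)}_{t+1}\|\le K'(1+\|\psi_t\|),\qquad \|\varepsilon_t\|\le K'\xi_tR_t.
\]
Since $\xi_t\to0$, \textbf{(B3)} follows.

The first two ODEs in \textbf{(B4)} are affine, with driving matrices $-wI$ and $-\bar C$ and equilibria
\[
\lambda(u,\theta)=\frac{\kappa(\bar A\theta+\bar b-\bar Cu)-\bar A^Tu}{w},\qquad
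\Gamma(\theta)=\bar C^{-1}(\bar A\theta+\bar b).
\]
The third is therefore $\dot\theta=-w^{-1}\bar A^T\bar C^{-1}(\bar A\theta+\bar b)$. All three driving matrices are symmetric negative definite, so \textbf{(B4)} holds with $z^*=\theta^*$.

Scaling the drifts by $c$ only replaces $\bar b$ by $\bar b/c$. Hence the same calculation with $\bar b=0$ gives \textbf{(B5)}--\textbf{(B7)}. By Theorem~\ref{thm:main}, $(v_t,u_t,\theta_t)\to(0,0,\theta^*)$ a.s.
\end{proof}

\begin{remark}
\citet{DB} infer $\varepsilon_t\to0$ from $\xi_t\to0$. That step needs a bound on the growth of the iterates, which is not available before their stability theorem has been applied. The relative bound in \textbf{(B3)} avoids this difficulty.
\end{remark}

\section{Related Work and Conclusion}

Apart from the slightly weaker hypotheses, Theorems \ref{thm:main} and \ref{thm:gtd} are due to \citet{DB}. They extended their method to $N$ timescales in \citet{DBN}. The closest later work that we know is \citet{MCLZ}. It bounds the fast iterate by the running maximum of the slow one, and its slow-timescale analysis rescales by the running maximum of the whole iterate, as we do. That proof uses two scaling sequences, results on ODEs with external inputs, lemmas connecting the timescales, and a further argument for convergence. It covers Markov noise, which we do not treat. \citet{vidyasagar} gives a martingale proof for two timescales. It assumes Lyapunov functions that certify exponential stability, which \textbf{(B4)} does not provide.

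Several of our ingredients are borrowed. The scaled ODEs come from \citet{BM}, and a nondecreasing scaling sequence is used by \citet{LB}. \citet{tsitsiklis} normalizes the noise by a version of the running maximum in his analysis of Q-learning. Our summation by parts is the one behind Kronecker's lemma. \citet{LCZ} prove one-timescale stability by contradiction along a subsequence of rescaled trajectories. Looking backward from a limit point is the classical way to show that limit sets of bounded iterates are invariant \citep{benaim,KY}. Perturbations bounded by a small multiple of the size of the iterate appear in \citet{YWS} and \citet{vidyasagar}.

What we add is a limit set in which an iterate may be divided by \emph{any later} value of the running maximum, together with Lemma~\ref{lem:key}, which identifies it. This set is the same for every timescale. What is proved about it on one timescale can therefore be used directly on the next, and stability and convergence become two cases of one argument. It would be interesting to see whether the analysis of Markov noise can be shortened in the same way.

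\begin{center}
\Large\textbf{Appendix}
\end{center}

\section*{A1\quad Proof of Theorem \ref{thm:main}}

Number the three blocks from fastest to slowest:
\[
(\psi^{(1)},\psi^{(2)},\psi^{(3)})=(x,y,z),\qquad
(H^{(1)},H^{(2)},H^{(3)})=(h,g,f),\qquad
(a_1,a_2,a_3)=(a,b,c).
\]
For a scalar $r\ge1$, put $H^{(i)}_r(\psi)=H^{(i)}(r\psi)/r$. These maps share a Lipschitz constant, and $\|H^{(i)}_r(0)\|\le\|H^{(i)}(0)\|$. So they are bounded on each ball, uniformly in $r$.

We start with a standard fact about ODEs and an estimate of the noise.

\begin{lemma}
\label{lem:ode}
Let $e$ be a g.a.s.e.\ of an autonomous ODE with Lipschitz right-hand side. For every compact set $B$ and $\epsilon>0$, there is $T>0$ such that every solution starting in $B$ is within $\epsilon$ of $e$ at all times $t\ge T$.
\end{lemma}
\begin{proof}
Choose an open neighbourhood $U$ of $e$ such that solutions starting in $U$ stay within $\epsilon$ of $e$. For $t>0$, the initial points whose solutions lie in $U$ at time $t$ form an open set. These sets cover $B$. Take a finite subcover, and let $T$ be the largest $t$ that occurs in it.
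\end{proof}

\begin{lemma}
\label{lem:noise}
Almost surely, there is a sequence $\mu_m\to0$ such that for $i=1,2,3$ and all $k\ge m$,
\[
\Big\|\sum_{s=m}^{k-1}a_i(s)\big(M^{(i)}_{s+1}+\varepsilon^{(i)}_s\big)\Big\|
\le\mu_mR_k\Big(1+\sum_{s=m}^{k-1}a_i(s)\Big).
\]
\end{lemma}
\begin{proof}
Fix $i$. Since $R_s$ is $\cF_s$-measurable, $S_k=\sum_{s<k}a_i(s)M^{(i)}_{s+1}/R_s$ is a martingale. By \textbf{(B2)} and \textbf{(B3)}, $\E\|S_k\|^2\le2K\sum_sa_i(s)^2<\infty$, so $S_k$ converges a.s. For $k>m$, summation by parts gives
\[
\sum_{s=m}^{k-1}a_i(s)M^{(i)}_{s+1}
=R_m(S_k-S_m)+\sum_{s=m+1}^{k-1}(R_s-R_{s-1})(S_k-S_s).
\]
The coefficients $R_m$ and $R_s-R_{s-1}$ are nonnegative and add up to $R_{k-1}\le R_k$. The bound for block $i$ therefore holds with
\[
\mu_m=\sup_{k,s\ge m}\|S_k-S_s\|+\sup_{s\ge m}\|\varepsilon_s^{(i)}\|/R_s,
\]
which tends to zero a.s. Now take the maximum over $i$.
\end{proof}

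Fix a sample path on which Lemma~\ref{lem:noise} holds. The rest of the proof is deterministic. Define the scaling sequence
\[
r(n)=\begin{cases}1&\text{if }\sup_kR_k<\infty,\\ R_n&\text{otherwise.}\end{cases}
\]
In both cases there is a finite $C$ such that
\begin{equation}
\label{eq:past}
\|\psi_k\|\le R_k\le C\,r(n)\qquad\text{whenever }k\le n.
\end{equation}
Let $\cL$ be the set of all limits
\[
\lim_{j\to\infty}\frac{\psi_{k_j}}{r(n_j)}
\qquad\text{with } k_j\to\infty\text{ and }n_j\ge k_j.
\]
The next lemma determines one block of a point of $\cL$ from its slower blocks.

\begin{lemma}
\label{lem:key}
Fix $i\in\{1,2,3\}$. For a point $\psi$, write $p=\psi^{(i)}$ and $q=(\psi^{(i')})_{i'>i}$, where $q$ is absent if $i=3$. Let $F(p,q)$ be a Lipschitz map such that
\begin{enumerate}
\item[(i)] for every $\psi\in\cL$, $H^{(i)}_{r(n)}(\psi)\to F(p,q)$ as $n\to\infty$;
\item[(ii)] for every $q$, the ODE $\dot X=F(X,q)$ has a g.a.s.e.\ $\Lambda(q)$.
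\end{enumerate}
Then $p=\Lambda(q)$ for every $\psi\in\cL$.
\end{lemma}
\begin{proof}
Fix $\psi=\lim_j\psi_{k_j}/r(n_j)\in\cL$, with blocks $p$ and $q$, and fix $\epsilon>0$. Let $T$ be given by Lemma~\ref{lem:ode} for the ODE $\dot X=F(X,q)$ and the closed ball of radius $C$ about the origin.

We write $k,n$ for $k_j,n_j$, and all limits below are as $j\to\infty$. For $l\le k$ put $\hat\psi_l=\psi_l/r(n)$, with blocks $\hat p_l$ and $\hat q_l$. Then $\hat\psi_k\to\psi$, and $\|\hat\psi_l\|\le C$ by \eqref{eq:past}.

Let $t(l)=\sum_{s<l}a_i(s)$, and let $m$ be the largest index with $t(m)\le t(k)-T$. By \textbf{(B2)}, $m$ exists for large $j$, $m\to\infty$, and eventually
\[
T\le t(k)-t(m)\le T+1.
\]
For $i'\ge i$ we have $a_{i'}(s)\le a_i(s)$ for large $s$. Sum the recursion for block $i'$ and divide by $r(n)$. By Lemma~\ref{lem:noise} and \eqref{eq:past}, the noise and perturbation contribute at most $C(T+2)\mu_m$. Hence, uniformly in $m\le l\le k$,
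\begin{equation}
\label{eq:window}
\hat\psi^{(i')}_l=\hat\psi^{(i')}_m+\sum_{s=m}^{l-1}a_{i'}(s)H^{(i')}_{r(n)}(\hat\psi_s)+o(1),
\qquad i'\ge i.
\end{equation}

\emph{The slower blocks stay near $q$.} For $i'>i$, the drifts in \eqref{eq:window} are uniformly bounded, and the step-sizes add up to at most $(T+1)\sup_{s\ge m}a_{i'}(s)/a_i(s)$, which tends to zero. So $\hat q_l=\hat q_m+o(1)$ uniformly in $l$. Since $\hat q_k\to q$,
\begin{equation}
\label{eq:frozen}
\max_{m\le l\le k}\|\hat q_l-q\|\to0.
\end{equation}

\emph{The drift of block $i$ approaches $F(\cdot,q)$.} We claim that
\begin{equation}
\label{eq:drift}
\max_{m\le s\le k}\big\|H^{(i)}_{r(n)}(\hat\psi_s)-F(\hat p_s,q)\big\|\to0.
\end{equation}
If not, pass to a subsequence along which the maximum is bounded away from zero and the maximizing points $\hat\psi_s$ converge to some $\psi'$, with blocks $p'$ and $q'$. Since $n\ge s\ge m\to\infty$, we have $\psi'\in\cL$. Also $q'=q$ by \eqref{eq:frozen}. By (i) and the common Lipschitz constant of the maps $H_r^{(i)}$, the first term in \eqref{eq:drift} tends to $F(p',q)$. So does the second, which is a contradiction.

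\emph{Comparison with the ODE.} Put $\bar p(t)=\hat p_l$ for $t(l)\le t<t(l+1)$. By \eqref{eq:window} with $i'=i$ and \eqref{eq:drift},
\[
\bar p(t)=\hat p_m+\int_{t(m)}^tF(\bar p(\tau),q)\,d\tau+o(1)
\qquad\text{uniformly in }t\in[t(m),t(k)].
\]
The error includes the last, incomplete step of the integral, which is $O(\sup_{s\ge m}a_i(s))$. Let $X$ solve $\dot X=F(X,q)$ with $X(t(m))=\hat p_m$, and let $L$ be a Lipschitz constant of $F$. Gronwall's inequality gives
\[
\|\hat p_k-X(t(k))\|\le e^{L(T+1)}\,o(1).
\]
Since $\|\hat p_m\|\le C$ and $t(k)-t(m)\ge T$, the choice of $T$ gives $\|X(t(k))-\Lambda(q)\|\le\epsilon$. As $\hat p_k\to p$, we obtain $\|p-\Lambda(q)\|\le\epsilon$. This holds for every $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In each of the two cases below, we apply Lemma~\ref{lem:key} for $i=1,2,3$ in turn. The identities already obtained on $\cL$ supply hypothesis (i) for the next application.

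\emph{A bounded path converges.} Here $r(n)=1$, so $H^{(i)}_{r(n)}=H^{(i)}$ and $\cL$ is the set of limit points of $\{\psi_n\}$. Take for $F$, in order,
\[
h(x,y,z),\qquad g(\lambda(y,z),y,z),\qquad f(\lambda(\Gamma(z),z),\Gamma(z),z).
\]
By \textbf{(B1)} and \textbf{(B4)}, these maps are Lipschitz and satisfy (ii). We obtain, in order,
\[
x=\lambda(y,z),\qquad y=\Gamma(z),\qquad z=z^*\qquad\text{on }\cL.
\]
So the bounded sequence $\{\psi_n\}$ has the single limit point $(\lambda(\Gamma(z^*),z^*),\Gamma(z^*),z^*)$, and converges to it.

\emph{The path cannot be unbounded.} Suppose that it is, so that $r(n)=R_n\to\infty$. Each of $h_\infty$, $g_\infty$, $f_\infty$ is Lipschitz, being a limit of maps with a common Lipschitz constant.
\begin{itemize}
\item We have $H^{(1)}_{r(n)}=h_{r(n)}\to h_\infty$. By \textbf{(B5)} and the lemma, $x=\lambda_\infty(y,z)$ on $\cL$.
\item Hence $H^{(2)}_{r(n)}(\psi)=g_{r(n)}(y,z)\to g_\infty(y,z)$ on $\cL$. By \textbf{(B6)} and the lemma, $y=\Gamma_\infty(z)$ on $\cL$.
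\item Hence $H^{(3)}_{r(n)}(\psi)=f_{r(n)}(z)\to f_\infty(z)$ on $\cL$. By \textbf{(B7)} and the lemma, $z=0$ on $\cL$.
\end{itemize}
Since $\Gamma_\infty(0)=0$ and $\lambda_\infty(0,0)=0$, it follows that $\cL\subseteq\{0\}$. But $R_n\to\infty$ forces $\|\psi_n\|=R_n$ for infinitely many $n$. For these $n$, the points $\psi_n/r(n)$ lie on the unit sphere, so $\cL$ contains a unit vector. This contradiction completes the proof.
\end{proof}

\begin{remark}
The stability argument does not use \textbf{(B4)}. Also, none of the lemmas depends on the number of blocks. Under the $N$-level analogues of \textbf{(B1)}--\textbf{(B7)}, applying Lemma~\ref{lem:key} for $i=1,\dots,N$ in each of the two cases proves stability and convergence on $N$ timescales, the setting of \citet{DBN}.
\end{remark}

\end{document}
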